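\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,fullpage}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\algline}{\par\noindent\rule[.5ex]{\linewidth}{1pt}\par}

\begin{document}

\title{A Short Proof of the Validity of Discrete Particle Markov Chain\\
Monte Carlo Methods using Exact Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Whiteley, Andrieu and Doucet built two samplers for switching state-space
models on the discrete particle filter: a marginal Metropolis-Hastings
sampler and a Gibbs sampler with backward sampling. Their main result is that
both are valid for any number $N\geq2$ of particles. We give a simpler proof.
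When its random support sets are treated as extra observations, the discrete
particle filter becomes an exact Bayes filter, and the invariance statements
follow from Bayes' rule. The convergence of the Gibbs sampler then reduces to
that of a finite stochastic matrix with positive entries. This needs no
assumption on the ideal Gibbs sampler, and it gives a geometric rate from
every starting point. The convergence of the Metropolis-Hastings sampler is
proved directly, without quoting pseudo-marginal theory. The new arguments
also close two gaps in the original proofs.
\end{abstract}

\section{Introduction}

In a switching state-space model (SSSM), a hidden sequence of regimes selects
the coefficients of a linear Gaussian system. There are exponentially many
regime paths, and the discrete particle filter (DPF) of \citet{F98} and
\citet{FC03} copes with them by random pruning. Following the particle Markov
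chain Monte Carlo (PMCMC) approach of \citet{ADH10}, \citet{WAD10}, hereafter
WAD, used the DPF to build a particle marginal Metropolis-Hastings (PMMH)
sampler and a particle Gibbs (PG) sampler. Their main result is divided
between their Theorems 1 and 2 and Proposition 1. It says that for any
$N\geq2$ both samplers preserve an extended target and converge to the
posterior.

To prove invariance, WAD expand the weights as products over time and use the
expansion to calculate conditional distributions of the extended target and
of its marginals. Related extended-space proofs for backward sampling appear
in \citet{W10}, \citet{LS11}, \citet{CS15} and \citet{Fi15}. The closest
recent work is \citet{FJLM26}, whose framework of ancestor indices and index
distributions covers the resampling scheme of the DPF. It treats unbiasedness
and invariance, but not convergence. The uniform ergodicity results of
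\citet{LDM15} and \citet{ALV18} concern multinomial resampling.

For the convergence of the two discrete samplers we know only the arguments
of WAD, and each has a gap. For PG, they transfer irreducibility and
aperiodicity from the ideal Gibbs sampler to the extended space. This uses
the claim that any particle of positive weight can survive conditional
resampling, which is false (Section \ref{sec:example}). For PMMH, they quote
\citet[Theorem 1]{AR09}. That theorem requires a positive rejection
probability at every extended state, which their assumptions do not provide.

This article proves all three results from three observations.
\begin{enumerate}
\item If the support sets of the conditional DPF are regarded as observations
of the hidden path, the weight update of the DPF is Bayes' rule. One
induction step then identifies both the acceptance ratio and the backward
weights. No weight expansion, particle index or summation of the extended
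target is needed.
\item Whatever the support sets are, backward sampling can output every path.
So the PG paths form a finite Markov chain with positive transition
probabilities. General state-space theory and the comparison with the ideal
Gibbs sampler both drop out.
\item At each parameter value, one of the finitely many DPF outputs does not
underestimate the likelihood. By passing through these outputs, PMMH can copy
every move of the ideal sampler, including its rejections.
\end{enumerate}
The only result we quote is the textbook convergence theorem for irreducible
aperiodic chains, and it is used only for PMMH.

Several ingredients are due to others. The extended target and the
description by support sets are those of WAD, and the terminal case of our
Lemma \ref{lem:filter} is equivalent to an identity in their proof. Reading
backward sampling as a sequence of collapsed Gibbs steps is due to
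\citet{W10} and WAD. Auxiliary variables which make a finite forward-backward
recursion exact underlie the samplers of \citet{N03} and \citet{VG08}; see
also \citet{FDJ16}. \citet{SK18} analyse filters such as the DPF through
their inclusion probabilities. Deducing convergence from a finite latent
chain is the duality principle of \citet{DR94}. Our third observation refines
the comparison of accessible sets in \citet{AR09}, using Jensen's inequality
as in \citet{AV15}.

Section \ref{sec:model} sets out the model and Section \ref{sec:dpf} recalls
the DPF. Section \ref{sec:pmcmc} describes the samplers and states the
results. Section \ref{sec:example} gives a small example and Section
\ref{sec:discussion} discusses the scope of the argument. The proofs are in
Appendix \ref{app:proofs}.

\section{Switching state-space models\label{sec:model}}

\subsection{Model}

Write $x_{i:j}=(x_i,\ldots,x_j)$. The regimes $X_n$ lie in a finite set $\X$
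and evolve with probabilities $f_\theta(x_n|x_{1:n-1})$, where the case $n=1$
denotes the initial law. Given the regimes, the observations $Y_n$ come from
a linear Gaussian state-space model. The Kalman filter integrates out its
continuous state and returns Gaussian predictive densities
$g_\theta(y_n|y_{1:n-1},x_{1:n})$. Thus
\begin{equation}
p_\theta(x_{1:n},y_{1:n})=\prod_{k=1}^{n}\ell_k^\theta(x_{1:k}),\qquad
\ell_k^\theta(x_{1:k}):=f_\theta(x_k|x_{1:k-1})\,
g_\theta(y_k|y_{1:k-1},x_{1:k}).\label{eq:model}
\end{equation}
We keep the standing assumption of WAD (their Section 2.2) that
$p_\theta(x_{1:n}|y_{1:n})$ has support $\X^n$ for all $n$ and $\theta$.
Equivalently, every $\ell_n^\theta$ is strictly positive.

\subsection{Inference aims}

Given data $y_{1:T}$ and a prior density $p(\theta)$ on $\Theta$, the target
is $p(\theta,x_{1:T}|y_{1:T})\propto p(\theta)p_\theta(x_{1:T},y_{1:T})$. As
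usual, the $\sigma$-algebra on $\Theta$ is countably generated and the model
is measurable in $\theta$. If the prior is a point mass, $\Theta$ is taken to
be that point. ``Almost every $\theta$'' refers to $p(\theta|y_{1:T})$, and
$\|\mu-\mu'\|_{TV}=\sup_A|\mu(A)-\mu'(A)|$.

\section{The discrete particle filter\label{sec:dpf}}

Fix $\theta$ and $N\geq2$. At time $n$ the DPF holds a set
$\bS_n\subset\X^n$ and weights $\overline w_n^\theta$, which are positive on
$\bS_n$ and zero elsewhere. The normalised weights and the likelihood
estimate are
\begin{equation}
W_n^\theta(x_{1:n})=\frac{\overline w_n^\theta(x_{1:n})}
{\sum_{x'_{1:n}}\overline w_n^\theta(x'_{1:n})},\qquad
\widehat p_\theta(y_{1:n})=\prod_{k=1}^{n}\sum_{x_{1:k}}
\overline w_k^\theta(x_{1:k}).\label{eq:normalise}
\end{equation}

\algline
\begin{center}\textbf{DPF algorithm}\end{center}
Start from $\bS_1=\X$ and $\overline w_1^\theta=\ell_1^\theta$. For
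$n=1,\ldots,T-1$:
\begin{itemize}
\item If $|\bS_n|\leq N$, put $\rho_n^\theta=1$ on $\bS_n$ and let every path
survive.
\item Otherwise put $\rho_n^\theta=1\wedge C_nW_n^\theta$, with $C_n$ chosen
so that these numbers sum to $N$. Keep the $L_n$ paths with
$C_nW_n^\theta>1$ and put $m=N-L_n$. Divide $(0,1]$ into consecutive
intervals $I(x_{1:n})$, one for each remaining path of $\bS_n$ in
lexicographic order, with lengths proportional to the weights. Draw $U$
uniformly on $[0,1/m)$. A remaining path survives if its interval contains
one of $U,U+1/m,\ldots,U+(m-1)/m$.
\item Let $\bS_n'$ consist of the kept and surviving paths. Put
$\bS_{n+1}=\bS_n'\times\X$ and, on this set,
\begin{equation}
\overline w_{n+1}^\theta(x_{1:n+1})=\ell_{n+1}^\theta(x_{1:n+1})\,
\frac{W_n^\theta(x_{1:n})}{\rho_n^\theta(x_{1:n})}.\label{eq:update}
\end{equation}
\end{itemize}
\algline

For given $\theta$, the weights at time $n$ are functions of $y_{1:n}$ and
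$\bS_{1:n}$. We write $r_n^\theta(\bs_n|\bs_{1:n-1})$ for the conditional law
of $\bS_n$ given the earlier sets, and $\psi_\theta^N(\bs_{1:n})$ for the law
of $\bS_{1:n}$. A product containing a zero probability or a zero indicator
is read as zero, even if its other factors are undefined.

\section{Discrete particle Markov chain Monte Carlo methods\label{sec:pmcmc}}

\subsection{Particle marginal Metropolis-Hastings sampler}

The \emph{ideal} Metropolis-Hastings (MH) sampler draws $\theta^*$ from a
proposal density $q(\cdot|\theta)$ and accepts it with probability
$1\wedge a(\theta,\theta^*)$, where
\begin{equation}
a(\theta,\theta^*)=
\frac{p_{\theta^*}(y_{1:T})\,p(\theta^*)\,q(\theta|\theta^*)}
{p_\theta(y_{1:T})\,p(\theta)\,q(\theta^*|\theta)}.\label{eq:ideal}
\end{equation}

\algline
\begin{center}\textbf{PMMH sampler}\end{center}
Choose $\theta(0)$, run the DPF at $\theta(0)$ and draw $X_{1:T}(0)$ from its
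final weights. At iteration $i\geq1$:
\begin{itemize}
\item Draw $\theta^*\sim q(\cdot|\theta(i-1))$, run the DPF at $\theta^*$ and
draw $X_{1:T}^*\sim W_T^{\theta^*}$.
\item Accept or reject as the ideal sampler would, but with the two
likelihoods in Eq. (\ref{eq:ideal}) replaced by the new and the stored
estimates. Acceptance replaces the parameter, the path and the stored
estimate. Rejection leaves all three unchanged.
\end{itemize}
\algline

\subsection{Particle Gibbs sampler}

The \emph{conditional DPF} with reference path $x_{1:T}$ differs from the DPF
in one respect. Whenever $x_{1:n}$ is given an interval, $U$ is obtained by
drawing a uniform point of $I(x_{1:n})$ and reducing it modulo $1/m$.

\algline
\begin{center}\textbf{PG sampler}\end{center}
Choose $\theta(0)$ and $X_{1:T}(0)$. At iteration $i\geq1$:
\begin{itemize}
\item Draw $\theta=\theta(i)$ from $p(\cdot|y_{1:T},X_{1:T}(i-1))$.
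\item Run the conditional DPF at $\theta$ with reference $X_{1:T}(i-1)$, and
call its support sets $\bS_{1:T}(i)$.
\item \emph{Backward sampling.} Put $X'_{1:T}=X_{1:T}(i-1)$. For
$n=T,\ldots,1$, overwrite $X'_{1:n}$ with a draw from
\begin{equation}
V_n^\theta(x_{1:n}|X'_{n+1:T})\propto W_n^\theta(x_{1:n})\,
p_\theta(X'_{n+1:T},y_{n+1:T}|x_{1:n},y_{1:n}),\label{eq:backward}
\end{equation}
where the last factor is $1$ if $n=T$. Output $X_{1:T}(i)=X'_{1:T}$.
\end{itemize}
\algline

\subsection{Validity of the algorithms\label{sec:validity}}

We first identify the law of the conditional DPF. Consider a resampling step.
Some paths receive intervals, since $L_n\leq N<|\bS_n|$. On these paths
$\rho_n^\theta$ is proportional to $W_n^\theta$ and sums to $m$. Hence
$m\geq1$ and $I(x_{1:n})$ has length $\rho_n^\theta(x_{1:n})/m\leq1/m$. Up to
endpoints, reduction modulo $1/m$ is therefore a length-preserving bijection
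from $I(x_{1:n})$ onto the set of values of $U$ for which $x_{1:n}$ survives.
So $x_{1:n}$ survives with probability $\rho_n^\theta(x_{1:n})$, and the
conditional DPF conditions the step on the survival of its reference. Both
statements are trivial for a path which receives no interval. With reference
$x_{1:T}$, the conditional DPF thus draws $\bS_n$, for $n\geq2$, from
\begin{equation}
r_n^\theta(\bs_n|\bs_{1:n-1})\,
\frac{\mathbb I[x_{1:n}\in\bs_n]}{\rho_{n-1}^\theta(x_{1:n-1})}.
\label{eq:conditional}
\end{equation}
The extended target of WAD is the posterior multiplied by these transition
probabilities:
\begin{equation}
\pi^N(\theta,x_{1:T},\bs_{1:T})=p(\theta,x_{1:T}|y_{1:T})\,
\psi_\theta^N(\bs_{1:T})\prod_{n=2}^{T}
\frac{\mathbb I[x_{1:n}\in\bs_n]}{\rho_{n-1}^\theta(x_{1:n-1})}.
\label{eq:target}
\end{equation}
We write $\pi_\theta^N$ for its conditional law given $\theta$.

Now consider the following \emph{enlarged model}. Given $\theta$, simulate
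$(X_{1:T},Y_{1:T})$ from the SSSM. Then run the conditional DPF on the data
$Y_{1:T}$, with the true path $X_{1:T}$ as its reference. We use $p_\theta$
for the densities of this model too. By construction,
$\pi_\theta^N=p_\theta(x_{1:T},\bs_{1:T}|y_{1:T})$. Also, the first $n$ sets
are generated without looking beyond time $n$, so
\begin{equation}
\bS_{1:n}\text{ and }(X_{n+1:T},Y_{n+1:T})\text{ are independent given }
(X_{1:n},Y_{1:n}).\label{eq:independence}
\end{equation}
An observer who sees $\bS_n$ learns that the true path has survived. By Eq.
(\ref{eq:conditional}), the likelihood of this observation is proportional to
$1/\rho_{n-1}^\theta$ on the survivors and is zero elsewhere. This is exactly
the correction made in Eq. (\ref{eq:update}).

\begin{lemma}\label{lem:filter}
In the enlarged model, for $1\leq n\leq T$,
\begin{equation}
p_\theta(x_{1:n},y_{1:n},\bs_{1:n})=\psi_\theta^N(\bs_{1:n})\,
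\widehat p_\theta(y_{1:n})\,W_n^\theta(x_{1:n}).\label{eq:filter}
\end{equation}
In particular, $W_n^\theta(x_{1:n})$ is the exact filtering distribution
$p_\theta(x_{1:n}|y_{1:n},\bs_{1:n})$.
\end{lemma}

The three results below are numbered as in WAD. The first uses their
assumption on the ideal sampler.

\begin{itemize}
\item[(\textbf{A1})] The ideal MH chain is irreducible and aperiodic, so that
from almost every $\theta$ its law tends to $p(\theta|y_{1:T})$ in total
variation.
\end{itemize}

\begin{theorem}\label{thm:pmmh}
Let $N\geq2$.
\begin{enumerate}
\item On the space of triples $(\theta,x_{1:T},\bs_{1:T})$, PMMH is the MH
algorithm with target $\pi^N$ and proposal
$q(\theta^*|\theta)\,W_T^{\theta^*}(x_{1:T}^*)\,
\psi_{\theta^*}^N(\bs_{1:T}^*)$.
\item Under (A1), for almost every $\theta(0)$, the law of
$(\theta(i),X_{1:T}(i))$ tends to $p(\theta,x_{1:T}|y_{1:T})$ in total
variation as $i\to\infty$.
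\end{enumerate}
\end{theorem}

\begin{proposition}\label{prop:backward}
Let $N\geq2$ and $\theta\in\Theta$. If backward sampling is applied to
$(X_{1:T},\bS_{1:T})\sim\pi_\theta^N$, then after each of its steps
$X'_{1:T}$ has law $p_\theta(x_{1:T}|y_{1:T})$.
\end{proposition}

\begin{theorem}\label{thm:pg}
Let $N\geq2$.
\begin{enumerate}
\item The PG update preserves $\pi^N$: the triples
$(\theta(i),X_{1:T}(i-1),\bS_{1:T}(i))$ form a Markov chain with invariant
density $\pi^N$.
\item There is an $\varepsilon\in(0,1)$ such that, for every starting point
and every $i\geq1$,
\[
\big\|\mathcal L(\theta(i),X_{1:T}(i))-p(\cdot,\cdot|y_{1:T})\big\|_{TV}
\leq(1-\varepsilon)^{i-1}.
\]
\end{enumerate}
\end{theorem}

WAD state part 2 without a rate and for almost all starting points. They also
assume that the ideal Gibbs sampler is irreducible and aperiodic, which is
their (A2).

\begin{remark}\label{rem:state}
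As with any collapsed Gibbs sampler, one must say where in the cycle the
extended state is read. WAD leave this implicit, and part 1 reads it just
after the conditional DPF. One may instead read it at the end of the
iteration, completing $(\theta(i),X_{1:T}(i))$ with fresh sets from the
conditional DPF. Our proof covers both conventions. Pairing the new path with
the old sets does not preserve $\pi^N$, as the next section shows.
\end{remark}

\section{Example: two particles and three time steps\label{sec:example}}

This example is not used in the proofs. Take $\X=\{0,1\}$, $T=3$ and $N=2$.
Let the $X_n$ be independent fair bits, and let the law of the observations
depend on neither $\theta$ nor the regimes. The four paths of $\bS_2$ have
equal weights and receive the four quarters of $(0,1]$. The points $U$ and
$U+1/2$ select either $\{00,10\}$ or $\{01,11\}$. So the conditional DPF
retains exactly the paths which agree with the reference at time 2.

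Two paths of positive weight therefore cannot survive, contrary to the claim
in WAD's proof of irreducibility. Backward sampling nevertheless returns a
uniform path. This path lies outside $\bS_3$ with probability $1/2$, an event
which is null under $\pi^N$. This justifies the last sentence of Remark
\ref{rem:state}.

Now change the model so that $X_3=X_2$. The PG sampler can then never alter
the second coordinate, although the ideal Gibbs sampler produces independent
draws. So the standing support assumption cannot be dropped from Theorem
\ref{thm:pg}, even if (A2) is imposed.

\section{Discussion and extensions\label{sec:discussion}}

The proofs use little about the model or the resampling scheme. The model
need only factorise as in Eq. (\ref{eq:model}) with positive factors. The
resampling step may be any rule, based on the current weights, which leaves a
non-empty set and retains each path with positive probability. One then uses
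this probability as $\rho_n^\theta$ in Eq. (\ref{eq:update}) and defines the
conditional DPF by Eq. (\ref{eq:conditional}).

The constant $\varepsilon$ produced by the proof is exponentially small in
$T$. It establishes convergence, but it does not explain the fast mixing
which WAD observe in their experiments.

\appendix

\section{Proofs\label{app:proofs}}

\noindent\textbf{Proof of Lemma \ref{lem:filter}.}
For $n=1$ both sides equal $\mathbb I[\bs_1=\X]\,\ell_1^\theta(x_1)$. Suppose
Eq. (\ref{eq:filter}) holds at time $n-1$. If its sides vanish there, they
also vanish at time $n$, because the DPF only extends paths which it already
holds. Otherwise, passing to time $n$ multiplies the left side by
$\ell_n^\theta(x_{1:n})$ and by the probability (\ref{eq:conditional}). The
result is
\[
\psi_\theta^N(\bs_{1:n})\,\widehat p_\theta(y_{1:n-1})
\left\{\mathbb I[x_{1:n}\in\bs_n]\,\ell_n^\theta(x_{1:n})\,
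\frac{W_{n-1}^\theta(x_{1:n-1})}{\rho_{n-1}^\theta(x_{1:n-1})}\right\}.
\]
The term in braces is $\overline w_n^\theta(x_{1:n})$, so Eq.
(\ref{eq:normalise}) gives the right side at time $n$. $\blacksquare$

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:pmmh}.}
The output $u=(x_{1:T},\bs_{1:T})$ of the DPF and the final draw ranges over
a finite set. Its law is
$Q_\theta(u)=\psi_\theta^N(\bs_{1:T})W_T^\theta(x_{1:T})$. When
$Q_\theta(u)>0$, put
$\lambda_\theta(u)=\widehat p_\theta(y_{1:T})/p_\theta(y_{1:T})>0$. Lemma
\ref{lem:filter} with $n=T$ gives
\begin{equation}
\pi_\theta^N(u)=Q_\theta(u)\lambda_\theta(u),\qquad\text{and hence}\qquad
\sum_uQ_\theta(u)\lambda_\theta(u)=1.\label{eq:ratio}
\end{equation}
The MH ratio for the target $\pi^N$ and the proposal
$q(\theta^*|\theta)Q_{\theta^*}(u^*)$ is therefore
$a(\theta,\theta^*)\lambda_{\theta^*}(u^*)/\lambda_\theta(u)$. This is the
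ratio used by PMMH, which proves part 1.

For part 2 we use the standard convergence theorem \citep[Theorem 4]{RR04}:
\emph{if a Markov chain on a countably generated space is
$\varphi$-irreducible and aperiodic and has an invariant probability $\pi$,
then from $\pi$-almost every starting point its law tends to $\pi$ in total
variation.}

Let $K$ be the PMMH kernel and $P$ the ideal kernel, and let
$M(\theta,\mathrm d\theta^*)=\{1\wedge a(\theta,\theta^*)\}\,
q(\theta^*|\theta)\,\mathrm d\theta^*$ be the accepted part of $P$. An ideal
chain which cannot accept never moves. So by (A1) the set
$\Theta_0=\{\theta:p(\theta)>0,\ M(\theta,\Theta)>0\}$ has posterior
probability one (trivially so if $\Theta$ is a single point). The accepted
parameter moves of both chains are absolutely continuous with respect to the
posterior. We may thus restrict $P$ to $\Theta_0$ and $K$ to
$E=\{(\theta,u):\theta\in\Theta_0,\ Q_\theta(u)>0\}$.

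By Eq. (\ref{eq:ratio}), some $u$ has $Q_\theta(u)>0$ and
$\lambda_\theta(u)\geq1$. Let $u_\theta$ be the first such $u$ in a fixed
ordering, which makes it measurable in $\theta$. For bounded measurable
$h\geq0$ on $E$, write $\bar h(\theta)=h(\theta,u_\theta)$.

\emph{Acceptances can be copied.} Suppose $\theta^*$ is proposed and
$a(\theta,\theta^*)>0$. From any state $(\theta,u)\in E$, PMMH has a positive
probability of drawing $u_{\theta^*}$ and accepting it. Hence
\begin{equation}
M\bar h(\theta)>0\ \Longrightarrow\ Kh(\theta,u)>0.\label{eq:accept}
\end{equation}

\emph{Rejections can be copied.} From $(\theta,u_\theta)$, PMMH accepts a
proposed $\theta^*$ with probability
\[
\sum_{u^*}Q_{\theta^*}(u^*)\left\{1\wedge a(\theta,\theta^*)
\frac{\lambda_{\theta^*}(u^*)}{\lambda_\theta(u_\theta)}\right\}
\leq1\wedge\frac{a(\theta,\theta^*)}{\lambda_\theta(u_\theta)}
\leq1\wedge a(\theta,\theta^*),
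\]
by Eq. (\ref{eq:ratio}). So it rejects with at least the ideal probability
$1-M(\theta,\Theta)$. Together with Eq. (\ref{eq:accept}), this gives
\begin{equation}
P\bar h(\theta)>0\ \Longrightarrow\ Kh(\theta,u_\theta)>0.\label{eq:copy}
\end{equation}

A non-negative function has positive integral exactly when it is positive on
a set of positive measure. We can therefore apply Eq. (\ref{eq:copy}) in turn
to $h,Kh,\ldots,K^{i-1}h$, and then Eq. (\ref{eq:accept}) to $K^ih$, to get
\[
MP^i\bar h(\theta)>0\ \Longrightarrow\ K^{i+1}h(\theta,u)>0.
\]
Let $\varphi$ be the law of $(\theta,u_\theta)$ under the posterior, and let
$h$ be the indicator of a set $A$ with $\varphi(A)>0$. By (A1) and dominated
convergence, $MP^i\bar h(\theta)\to M(\theta,\Theta)\varphi(A)>0$. So for
every $z\in E$ we have $K^i(z,A)>0$ for all large $i$. Thus $K$ is
$\varphi$-irreducible. It is also aperiodic: if $D$ belonged to a cycle of
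length at least two, this property would fail from $z\in D$ both for $A=D$
and for $A=E\setminus D$.

The convergence theorem now applies from $\pi^N$-almost every $(\theta,u)$.
By Eq. (\ref{eq:ratio}), for almost every $\theta(0)$ this includes each of
the finitely many possible initial outputs. Averaging over them and
discarding the support sets proves part 2. $\blacksquare$

\bigskip
\noindent\textbf{Proof of Proposition \ref{prop:backward}.}
By Lemma \ref{lem:filter} and Eq. (\ref{eq:independence}), Eq.
(\ref{eq:backward}) is Bayes' rule in the enlarged model:
\[
V_n^\theta(x_{1:n}|x_{n+1:T})=p_\theta(x_{1:n}|x_{n+1:T},y_{1:T},\bs_{1:n}).
\]
So step $n$ is a Gibbs update for $p_\theta(x_{1:T},\bs_{1:n}|y_{1:T})$. If
$(X'_{1:T},\bS_{1:n})$ has this law before the step, it has it afterwards,
and forgetting $\bS_n$ gives the law required before step $n-1$. The required
law holds before step $T$ by hypothesis. Each of these laws has path marginal
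$p_\theta(x_{1:T}|y_{1:T})$. $\blacksquare$

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:pg}.}
An iteration depends on the past only through $X_{1:T}(i-1)$. Suppose this
path has law $\mu=p(x_{1:T}|y_{1:T})$. The first two steps then give
$(\theta(i),X_{1:T}(i-1),\bS_{1:T}(i))\sim\pi^N$, by Eq. (\ref{eq:target}).
Whenever this triple has law $\pi^N$, Proposition \ref{prop:backward} gives
$(\theta(i),X_{1:T}(i))\sim p(\cdot,\cdot|y_{1:T})$. In particular
$X_{1:T}(i)\sim\mu$, so the next triple again has law $\pi^N$. This proves
part 1. Completing $(\theta(i),X_{1:T}(i))$ with fresh sets, as in Remark
\ref{rem:state}, also gives $\pi^N$.

For part 2, note that $V_n^\theta$ is positive on all of $\bS_n$, and that
$\bS_1=\X$ and $\bS_n=\bS'_{n-1}\times\X$ for $n\geq2$. So step $n$ of
backward sampling can give $X_n'$ any value in $\X$, and the later steps
leave $X_n'$ alone. Whatever $\theta$ and the support sets are, every path is
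therefore output with positive probability.

Hence $\{X_{1:T}(i)\}$ is a Markov chain on the finite set $\X^T$ whose
transition matrix $H$ is positive and preserves $\mu$. Let
$\varepsilon\in(0,1)$ be a lower bound for the entries of $H$, and let $\Pi$
be the matrix with all rows equal to $\mu$. Then
$H=\varepsilon\Pi+(1-\varepsilon)R$, where $R$ is stochastic and preserves
$\mu$. Since $\Pi R=R\Pi=\Pi^2=\Pi$,
\[
H^{i-1}-\Pi=(1-\varepsilon)^{i-1}(R^{i-1}-\Pi).
\]
The law of $X_{1:T}(i-1)$ is thus within $(1-\varepsilon)^{i-1}$ of $\mu$.
One more iteration maps $\mu$ to $p(\cdot,\cdot|y_{1:T})$ and cannot increase
total variation distance. $\blacksquare$

\begin{thebibliography}{99}

\bibitem[Andrieu et al.(2010)]{ADH10}
Andrieu, C., A. Doucet, and R. Holenstein (2010). Particle Markov chain Monte
Carlo methods. \emph{J. R. Statist. Soc. B} 72, 269--342.

\bibitem[Andrieu et al.(2018)]{ALV18}
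Andrieu, C., A. Lee, and M. Vihola (2018). Uniform ergodicity of the iterated
conditional SMC and geometric ergodicity of particle Gibbs samplers.
\emph{Bernoulli} 24, 842--872.

\bibitem[Andrieu and Roberts(2009)]{AR09}
Andrieu, C. and G. O. Roberts (2009). The pseudo-marginal approach for
efficient Monte Carlo computations. \emph{Ann. Statist.} 37, 697--725.

\bibitem[Andrieu and Vihola(2015)]{AV15}
Andrieu, C. and M. Vihola (2015). Convergence properties of pseudo-marginal
Markov chain Monte Carlo algorithms. \emph{Ann. Appl. Probab.} 25,
1030--1077.

\bibitem[Chopin and Singh(2015)]{CS15}
Chopin, N. and S. S. Singh (2015). On particle Gibbs sampling.
\emph{Bernoulli} 21, 1855--1883.

\bibitem[Diebolt and Robert(1994)]{DR94}
Diebolt, J. and C. P. Robert (1994). Estimation of finite mixture
distributions through Bayesian sampling. \emph{J. R. Statist. Soc. B} 56,
363--375.

\bibitem[Fearnhead(1998)]{F98}
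Fearnhead, P. (1998). \emph{Sequential Monte Carlo Methods in Filter Theory}.
D.Phil. thesis, University of Oxford.

\bibitem[Fearnhead and Clifford(2003)]{FC03}
Fearnhead, P. and P. Clifford (2003). On-line inference for hidden Markov
models via particle filters. \emph{J. R. Statist. Soc. B} 65, 887--899.

\bibitem[Finke(2015)]{Fi15}
Finke, A. (2015). \emph{On Extended State-Space Constructions for Monte Carlo
Methods}. Ph.D. thesis, University of Warwick.

\bibitem[Finke et al.(2016)]{FDJ16}
Finke, A., A. Doucet, and A. M. Johansen (2016). On embedded hidden Markov
models and particle Markov chain Monte Carlo methods. arXiv:1610.08962.

\bibitem[Finke et al.(2026)]{FJLM26}
Finke, A., A. M. Johansen, A. Lee, and L. M. Murray (2026). Resampling in
conditional SMC algorithms. arXiv:2606.25603.

\bibitem[Lindsten et al.(2015)]{LDM15}
Lindsten, F., R. Douc, and E. Moulines (2015). Uniform ergodicity of the
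particle Gibbs sampler. \emph{Scand. J. Statist.} 42, 775--797.

\bibitem[Lindsten and Sch\"on(2011)]{LS11}
Lindsten, F. and T. B. Sch\"on (2011). On the use of backward simulation in
particle Markov chain Monte Carlo methods. arXiv:1110.2873.

\bibitem[Neal(2003)]{N03}
Neal, R. M. (2003). Markov chain sampling for non-linear state space models
using embedded hidden Markov models. Technical report, Department of
Statistics, University of Toronto.

\bibitem[Roberts and Rosenthal(2004)]{RR04}
Roberts, G. O. and J. S. Rosenthal (2004). General state space Markov chains
and MCMC algorithms. \emph{Probab. Surveys} 1, 20--71.

\bibitem[Shah and Kroese(2018)]{SK18}
Shah, R. and D. P. Kroese (2018). Without-replacement sampling for particle
methods on finite state spaces. \emph{Statist. Comput.} 28, 633--652.

\bibitem[Van Gael et al.(2008)]{VG08}
Van Gael, J., Y. Saatci, Y. W. Teh, and Z. Ghahramani (2008). Beam sampling
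for the infinite hidden Markov model. In \emph{Proceedings of the 25th
International Conference on Machine Learning}.

\bibitem[Whiteley(2010)]{W10}
Whiteley, N. (2010). Discussion on the paper by Andrieu, Doucet and
Holenstein. \emph{J. R. Statist. Soc. B} 72, 306--307.

\bibitem[Whiteley et al.(2010)]{WAD10}
Whiteley, N., C. Andrieu, and A. Doucet (2010). Efficient Bayesian inference
for switching state-space models using discrete particle Markov chain Monte
Carlo methods. arXiv:1011.2437.

\end{thebibliography}

\end{document}
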